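# Achieving Universal Approximation with a Fixed Number of Control Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a locally Lipschitz vector field on $\mathbb R^d$, $d\ge2$, and consider the system $\dot x=A(t)x+b(t)+\alpha(t)f(x)$ with piecewise constant controls. Cai and Duan gave sufficient conditions on $f$ for its flow maps to approximate all orientation-preserving diffeomorphisms uniformly on compact sets, and Cai and Tai found the necessary and sufficient condition. In both proofs the number of switches tends to infinity as the error tends to zero. We show that this growth is never necessary. For every $f$ that gives universal approximation, the number of switches can be chosen independently of the accuracy and of $f$. For $d\ge4$ it can also be chosen independently of the target and the compact set, so that it depends on $d$ alone. For $L^p$ approximation of arbitrary maps, a number depending only on $d$ suffices in every dimension $d\ge2$, exactly when $f$ is not a projective field.

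## 1. Introduction

A deep network can be modelled as a control system whose flow map is the function being learned. With piecewise constant controls, each interval of constancy carries one set of weights, so the number of switches measures the number of parameters. This suggests two questions. Which nonlinearities give the universal approximation property (UAP)? When it holds, how many switches are needed?

We study these questions for the system
$$\dot x=A(t)x+b(t)+\alpha(t)f(x),\qquad x\in\mathbb R^d,\tag{1.1}$$
where $f$ is fixed and the controls are a matrix $A$, a vector $b$ and a scalar $\alpha$. This is the control-affine form, given in [3, Section 2.4], of the family $\mathcal F_{\rm ass}(f)$ consisting of $\pm f$ and all affine fields.

The first question has been answered. Following work on other control families [5, 7, 12], Duan and Cai [8] proved the UAP for $f=\mathrm{ReLU}$. Cai and Duan [3, Theorem 2.6] extended it to nonlinear coordinate-separable fields and to a class of integrable fields. For $d\ge2$, Cai and Tai [4] then showed that the UAP fails only if $f$ is projective or has constant divergence. These proofs use operator splitting and Lie brackets, which require more switches as the error decreases.

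For related neural ODEs, switches have been counted in [1, 9, 10, 14]. Those bounds grow with the accuracy or with the size of the data set. A different cost, the control time, is studied in [6]. Approximation with a fixed number of parameters is known for feedforward networks with specially chosen activations [13, 18, 19]. However, Yarotsky [18] showed that it fails for most activations used in practice, including ReLU.

We prove that in (1.1), *every* nonlinearity with the UAP needs only a number of switches independent of the accuracy. No regularity beyond local Lipschitz continuity is required, and no dimensions are added. For $d\ge4$ the number depends on $d$ only. The nonlinearity need not contain a periodic function, because the dynamics supplies one. Any non-projective $f$ produces a nonlinear oscillator, and running this oscillator for a long time costs no additional switches.

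Section 2 states the results, and Section 3 proves them.

## 2. Notations and results

### 2.1. Control family and hypothesis space

Throughout, $d\ge2$ and $f:\mathbb R^d\to\mathbb R^d$ is locally Lipschitz. The flow map $\phi_g^t$ of a field $g$ is defined on the open set of points whose trajectories exist up to time $t$.

**Definition 2.1** (Control families [3, 4]). Let $\mathcal F_0$ be the space of affine fields. Put
$$\mathcal F_{\rm ass}(f)=\mathcal F_0\cup\{\pm f\},\qquad \mathcal F_{\rm sep}(f)=\mathcal F_0+\mathbb Rf,$$
$$\mathcal H_n(f)=\{\phi_{g_n}^{t_n}\circ\dots\circ\phi_{g_1}^{t_1}: g_i\in\mathcal F_{\rm sep}(f),\ t_i\ge0\}.$$

Thus $\mathcal H_n(f)$ consists of the flow maps of (1.1) with at most $n$ constant pieces. Durations can be absorbed into the controls, so it is described by $n(d^2+d+1)$ real parameters.

A field is *projective* if it has the form $Ax+b+(a\cdot x)x$. The divergence of $f$ exists almost everywhere, and "constant divergence" means constant almost everywhere.

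### 2.2. Universal approximation

Let $\mathrm{Diff}_0(\mathbb R^d)$ be the set of orientation-preserving $C^1$ diffeomorphisms of $\mathbb R^d$. A family achieves the UAP if finite compositions of its flows approximate every such map uniformly on every compact set.

**Definition 2.2.** A map $\Phi$ is *approximable with $n$ pieces* on a compact set $\Omega$ if, for every $\varepsilon>0$, some $h\in\mathcal H_n(f)$ is defined on $\Omega$ and satisfies $\|\Phi-h\|_{C(\Omega)}<\varepsilon$.

The integer $n$ is chosen before $\varepsilon$. The following criterion places no bound on the number of pieces.

**Theorem 2.3** (Cai and Tai [4, Theorem 2.7]). *Each of $\mathcal F_{\rm ass}(f)$ and $\mathcal F_{\rm sep}(f)$ achieves the UAP if and only if $f$ is not projective and has nonconstant divergence.*

We call a homeomorphism of $\mathbb R^d$ *triangular* if it changes only one coordinate and is increasing in that coordinate. A continuous map $\Psi:\mathbb R^d\to\mathbb R^d$ is *strongly monotone* if $(\Psi(x)-\Psi(y))\cdot(x-y)\ge c|x-y|^2$ for some $c>0$ and all $x,y$.

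### 2.3. Main results

**Theorem 2.4** (UAP with a fixed number of switches). *The following are equivalent:*

*(a) $\mathcal F_{\rm ass}(f)$ achieves the UAP;*

*(b) $f$ is not projective and has nonconstant divergence;*

*(c) for every $\Phi\in\mathrm{Diff}_0(\mathbb R^d)$ and every compact $\Omega$, there is an $n$ such that $\Phi$ is approximable with $n$ pieces on $\Omega$.*

*Moreover, there is an integer $N(d)$, depending only on $d$, such that for all these $f$:*

1. *one can take $n=mN(d)$ if $\Phi$ agrees on $\Omega$ with a composition of $m$ maps, each triangular, strongly monotone, or affine and orientation-preserving;*
2. *if $d\ge4$, one can take $n=N(d)$ for all $\Phi$ and $\Omega$.*

The equivalence of (a) and (b) is Theorem 2.3. The new statements are (c) and the two bounds. For $d\ge2$ they apply under each of the three conditions of [3, Theorem 2.6].

For instance, let $\Phi$ be the time-one map of an $L$-Lipschitz field. Its flow over a time at most $1/(2L)$ is strongly monotone, so part 1 gives $n\le(2L+1)N(d)$ in every dimension $d\ge2$. We do not decide whether part 2 extends to $d=2,3$.

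In the $L^p$ norm, the restrictions on the dimension and on the divergence both disappear.

**Theorem 2.5** ($L^p$-UAP with a fixed number of switches). *There is an integer $N'(d)$ with the following property. Let $1\le p<\infty$, and let $\Omega\subset\mathbb R^d$ be compact with positive measure. If $f$ is not projective, the maps in $\mathcal H_{N'(d)}(f)$ defined on $\Omega$ are dense in $L^p(\Omega,\mathbb R^d)$. If $f$ is projective, even those in $\bigcup_n\mathcal H_n(f)$ are not dense.*

**Example 2.6.** Theorem 2.4 applies to elementwise ReLU and tanh, to softmax, and to $x_1^2e_1$. The divergence-free field $(\mathrm{ReLU}(x_2),\mathrm{ReLU}(x_1))$ fails to give the UAP [3, Example 2.7], but it gives the density in Theorem 2.5.

### 2.4. Discussion on the difference between $\mathcal F_{\rm ass}(f)$ and $\mathcal F_{\rm sep}(f)$

Theorem 2.3 does not distinguish the two families, but counting switches does. It matters that the affine and nonlinear terms in (1.1) act simultaneously. It also matters that we approximate, rather than interpolate exactly.

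**Proposition 2.7.**

1. *On $[0,1]^d$, every composition of $n$ flows of $\mathcal F_{\rm ass}(\mathrm{ReLU})$ has uniform distance at least $(d+1)^{-2n}/8$ from $x\mapsto x+x_1^2e_2$.*
2. *If $\mathcal H_n(f)$ can send $M$ given distinct points exactly to any $M$ distinct targets, then $n\ge dM/(d^2+d+1)$.*

Our theorems give no bound on the size or precision of the controls, and we have not optimized $N(d)$.

## 3. Proofs of the Theorems

### 3.1. Proof strategy and overview

Let $\overline{\mathcal H}_n$ be the set of continuous maps, defined on open sets, that are approximable with $n$ pieces on every compact subset of their domain. We use three rules.

1. Orientation-preserving affine maps belong to $\mathcal H_3(f)$, by the polar decomposition.
2. We have $\overline{\mathcal H}_m\circ\overline{\mathcal H}_n\subset\overline{\mathcal H}_{m+n}$, by uniform continuity on compact neighborhoods.
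3. The set $\overline{\mathcal H}_n$ is closed under locally uniform limits. Domains may vary, provided they eventually contain each compact subset of the limiting domain.

A family of maps is **short** if it lies in $\overline{\mathcal H}_n$ for some $n$ depending only on $d$. Whenever we call a map short, the bound is uniform in $f$ and in all parameters of the map. Limits cost nothing, and every construction of a short map below uses a number of compositions bounded in terms of $d$. The phrase "boundedly many" always has this meaning.

We prove in turn that all shears are short, that all triangular maps are short, and that all of $\mathrm{Diff}_0(\mathbb R^d)$ is short when $d\ge4$.

Several ideas come from earlier work:

- Storing values by a staircase and an irrational winding is the method of [18, 19].
- Encoding disjoint cubes on a line goes back to Kolmogorov [11].
- Rescaled long iterates and Hénon-like maps appear in Turaev's work on universal dynamics [16].
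- Reduction to triangular maps is used in [15].
- Fragmentation and conjugation are standard tools for bounding norms on diffeomorphism groups [2].

We often write $(x,y)$ for two coordinates of $\mathbb R^d$. Planar maps are then extended by the identity in the other coordinates.

### 3.2. Useful lemmas

The first lemma replaces smoothness of $f$.

**Lemma 3.1.** *Let $\gamma:[0,t_*]\to\mathbb R^d$ be a trajectory of a locally Lipschitz field $g$ that is differentiable at $\gamma(t)$ for almost every $t$. Let $R(t,s)$ be the fundamental matrix of $\dot\xi=\nabla g(\gamma)\xi$. Then, uniformly for $0\le s\le t\le t_*$,*
$$\phi_g^{t-s}(\gamma(s)+h)=\gamma(t)+R(t,s)h+o(|h|).$$

*Proof.* The perturbed trajectory stays within $C|h|$ of $\gamma$. The function
$$\omega(t,r)=\sup_{0<|k|\le r}\frac{|g(\gamma(t)+k)-g(\gamma(t))-\nabla g(\gamma(t))k|}{|k|}$$
is bounded for small $r$ and tends to zero with $r$ for almost every $t$. Grönwall's inequality bounds the remainder by $C|h|\int_0^{t_*}\omega(t,C|h|)\,dt$. Dominated convergence finishes the proof. ∎

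The second lemma extracts an oscillator from $f$.

**Lemma 3.2.** *Suppose $f$ is not projective. There is a non-affine locally Lipschitz $u_0:\mathbb R\to\mathbb R$ such that, for all $c\in\mathbb R$ and all*
$$u(x)=a_1u_0(a_2x+a_3)+a_4x+a_5,\qquad a_2\ne0,\tag{3.1}$$
*the forward and backward flow maps of*
$$\dot x=y,\qquad\dot y=u(x)-cy\tag{3.2}$$
*are short. Away from equilibria, this flow is jointly $C^1$ in time and initial point, with Jacobian determinant $e^{-ct}$.*

*Proof.* We claim that $t\mapsto w\cdot f(z+tv)$ is non-affine for some $z$ and some $v\perp w$. Suppose not. Then every mollification $g$ of $f$ has $\nabla^2g(v,v)$ parallel to $v$ for all $v$. Hence
$$\nabla^2g(v,w)=(k\cdot v)w+(k\cdot w)v$$
for a smooth vector function $k$. For independent $v,w$, symmetry of third derivatives gives $2\,\partial_wk\cdot v=\partial_vk\cdot w$. Exchanging $v$ and $w$ shows that $\nabla k=0$, so $g$ is projective. Projective fields form a finite-dimensional space, so $f$ is projective too. This contradiction proves the claim.

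After an orientation-preserving affine change of coordinates, $u_0(x)=f_2(xe_1)$ is non-affine. With $D=\operatorname{diag}(1,\epsilon^2,\epsilon,\dots,\epsilon)$,
$$\epsilon^2D^{-1}f(Dx)\longrightarrow u_0(x_1)e_2$$
locally uniformly as $\epsilon\to0$. By continuous dependence, the flows of all fields in $\mathcal F_0+\mathbb Ru_0(x_1)e_2$ are short. The change $(x,y)\mapsto(a_2x+a_3,a_2y)$ puts (3.2) in this class.

On a nonconstant solution, the zeros of $\dot x$ are simple, because $\ddot x=u(x)\ne0$ there. Thus $u$ is differentiable at $x(t)$ for almost every $t$. Lemma 3.1 gives the derivative of the flow, and Liouville's formula gives its determinant.

For continuity of the derivative, it suffices to show that $u'\circ x_k\to u'\circ x$ in $L^1$ on bounded time intervals when solutions $x_k$ converge to $x$ in $C^1$. Since $u'$ is locally bounded, we may discard small neighborhoods of the zeros of $\dot x$. On the finitely many remaining intervals, $|\dot x_k|$ is bounded below. There the convergence follows by changing variables and approximating $u'$ in $L^1$ by continuous functions. ∎

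For a continuous function $p$ on an open interval, put
$$S_p(x,y)=(x,y+p(x)).$$
Call $p$ a **profile** if the maps $S_{cp}$, $c\in\mathbb R$, are short. Affine functions are profiles. Profiles are preserved by sums, scalar multiples, affine changes of variable and locally uniform limits. Difference quotients show that the derivative of a $C^1$ profile is a profile.

Call a $C^1$ function $q$ a **substitution** if it turns every profile $p$ into a profile
$$q'\cdot(p\circ q),$$
on each open interval where this is defined, with an increase in the number of pieces bounded in terms of $d$. Substitutions are preserved by composition and by $C^1_{\rm loc}$ limits. Taking $p=1$ shows that the derivative of a substitution is a profile.

**Lemma 3.3.** *Let $G$ be a $C^1$ diffeomorphism between open planar sets, with constant Jacobian determinant, such that $G$ and $G^{-1}$ are short. Then $q(x)=G_1(z+xv)$, $v\ne0$, is a substitution on any open interval where it is defined. In particular, every $C^1$ profile is a substitution.*

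*Proof.* We may assume $z=0$ and $v=e_1$. Put $D_\delta=\operatorname{diag}(1,\delta)$. The second component of $\nabla G(x,0)^{-1}e_2$ is $q'(x)/\det\nabla G$. Therefore, locally uniformly as $\delta\to0^+$,
$$D_\delta^{-1}G^{-1}S_{c\delta p}GD_\delta(x,y)\longrightarrow\Big(x,\ y+\frac{c\,q'(x)p(q(x))}{\det\nabla G}\Big).$$
For the last assertion, take $G(x,y)=(q(x)+y,-x)$. ∎

### 3.3. Proof of Theorem 2.4

By Theorem 2.3, (a) and (b) are equivalent, and (c) implies (b). It remains to deduce (c) and the two bounds from (b).

#### 3.3.1. Shears

In this part we assume only that $f$ is not projective. We first use motion from a saddle to a node.

**Lemma 3.4.** *The functions $\log x$ on $(0,\infty)$ and $x^2$ on $\mathbb R$ are profiles.*

*Proof.* Subtract a chord from $u_0$, and change the sign if necessary, to obtain a function with a positive maximum between two zeros. For almost every level, a Lipschitz function has a nonzero derivative at every point of the level set. Taking a component of a suitable superlevel set, we find $u$ of the form (3.1) with
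$$u(0)=u(1)=0,\quad u>0\text{ on }(0,1),\quad u'(0)=a>0,\quad u'(1)=-b<0.$$
Let $L$ be its Lipschitz constant on $[0,1]$, and let $c\ge4\sqrt L$.

If $\ddot\xi+c\dot\xi=k(t)\xi$ with $|k|\le L$, then $\rho=\dot\xi/\xi$ satisfies
$$\dot\rho=k-c\rho-\rho^2.\tag{3.3}$$
The interval $[-c/4,c/4]$ is forward invariant for (3.3). Two solutions in it, with coefficients $k_1,k_2$, satisfy
$$\tfrac d{dt}|\rho_1-\rho_2|\le|k_1-k_2|-\tfrac c2|\rho_1-\rho_2|.\tag{3.4}$$
For $k=a$ and $k=-b$, the constant solutions in this interval are $\lambda$ and $-\mu$ respectively, where
$$\lambda=\frac{2a}{c+\sqrt{c^2+4a}},\qquad\mu=\frac{2b}{c+\sqrt{c^2-4b}}.$$

Let $X(t;x)$ be the first coordinate of the solution of (3.2) starting at $(x,\lambda x)$, where $x>0$ is small. While $0<X<1$, the quantity $e^{ct}\dot X$ increases, so $\dot X>0$. The function $\xi=1-X$ satisfies the linear equation above with $k=-u(X)/(1-X)$. By invariance, it never vanishes. Thus $X$ increases to a zero of $u$, which must be $1$. By Dini's theorem and (3.4),
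$$\frac{\dot X}{1-X}\longrightarrow\mu\qquad(t\to\infty),\tag{3.5}$$
locally uniformly in small $x>0$.

Both $\partial_xX$ and $\dot X$ solve the linear equation with $k=u'(X)$. Their initial values of $\rho$ are $\lambda$ and $u(x)/(\lambda x)-c$, and the latter tends to $\lambda$ as $x\to0$. Integrating (3.4) gives
$$\partial_xX=\frac{\dot X}{\lambda x}\,(1+o(1))\qquad(x\to0),\tag{3.6}$$
uniformly in $t\ge0$.

By Lemmas 3.2 and 3.3,
$$q(s)=\frac{1-X(t;\epsilon s)}{1-X(t;\epsilon)}$$
is a substitution. Let $\epsilon\to0$, with $t=t(\epsilon)$ sufficiently large. By (3.5) and (3.6), $sq'/q\to-\mu/\lambda$ locally uniformly on $(0,\infty)$. Since $q(1)=1$, the function $s^{-\mu/\lambda}$ is a substitution.

The ratio $\mu/\lambda$ exceeds $b/a$ and tends to $b/a$ as $c\to\infty$. Replacing $u(x)$ by $u(1-x)$ exchanges $a$ and $b$. Composing the two resulting powers gives substitutions $s^{1+\eta}$ with arbitrarily small $\eta>0$. Hence $s^\eta$ is a profile, and so is $\log s=\lim(s^\eta-1)/\eta$. Finally,
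$$x^2=\lim_{\epsilon\to0}2\epsilon^{-2}\big(\epsilon x-\log(1+\epsilon x)\big).\qquad∎$$

Next we use periodic orbits near a homoclinic loop.

**Lemma 3.5.** *The $2$-periodic $C^1$ function $w$ with $w(s)=s(1-|s|)$ on $[-1,1]$ is a profile.*

*Proof.* After translating the variable and subtracting a constant, we may assume that $u_0(0)=0$, that $u_0'(0)$ exists, and that $u_0$ is not affine on $[0,\infty)$. The $C^1$ function $2x^{-2}\int_0^xu_0$ is then nonconstant on $(0,\infty)$ and tends to $u_0'(0)$ at zero. After a possible sign change, it attains a regular value $m<u_0'(0)$. Put
$$u(x)=\frac{u_0(x)-mx}{u_0'(0)-m},\qquad W(x)=\int_0^xu.$$
Then $u(x)\sim x$ at zero, and $W$ has a first positive zero $x_*$, with $u(x_*)<0$.

Take $c=0$ in (3.2), and let $X(t;r)$ be the first coordinate of the solution starting at $(r,0)$. It satisfies
$$\dot X^2=2\big(W(X)-W(r)\big).\tag{3.7}$$
For small $r>0$, it is even and periodic, and increases from $r$ to a point near $x_*$ during a half period $\tau(r)$. The function $\tau$ is $C^1$, by Lemma 3.2 and the implicit function theorem. It tends to infinity as $r\to0$, so $\tau'(r)\ne0$ for arbitrarily small $r$.

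For such $r$ and integers $k\to\infty$, periodicity gives
$$X\big(2k\tau(r);r+\tfrac sk\big)=X\big(2k[\tau(r)-\tau(r+\tfrac sk)];r+\tfrac sk\big)\longrightarrow X(-2\tau'(r)s;r)$$
in $C^1_{\rm loc}$. The left side is a substitution in $s$, by Lemma 3.3. Therefore so are $X(\cdot\,;r)$ and
$$Y_r(s)=1+\frac{\log X(\tau(r)s;r)}{\tau(r)}.$$

By (3.7), $Y_r'=\dot X/X$ is uniformly bounded. During the increasing half period, it is as close to $1$ as desired wherever $Kr\le X\le1/K$, provided $K$ is large. For fixed $K$, the time spent outside this range stays bounded as $r\to0$. Near $r$ this follows from $\ddot X\ge r/2$. At the other end it follows from (3.7), positivity of $W$ on $(0,x_*)$, and $u(x_*)<0$.

Thus $Y_r'\to1$ locally uniformly on $(0,1)$, while $Y_r(1)\to1$. It follows that $Y_r\to\operatorname{dist}(\cdot,2\mathbb Z)$ uniformly. By Lemma 3.4, the functions $Y_r'Y_r(1-Y_r)$ are profiles, and they converge uniformly to $w$. ∎

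**Proposition 3.6.** *Every continuous function on an open interval is a profile.*

*Proof.* The $C^1$ profile
$$b(s)=s+\tfrac12\big(w(2s+\tfrac34)-w(2s+\tfrac14)\big)$$
equals $k$ on $[k-\frac18,k+\frac18]$ for every integer $k$.

Let $\beta$ be the centered quadratic B-spline, supported in $[-\frac32,\frac32]$. The function $w$ is piecewise quadratic, and $w''$ has alternating jumps at the integers. Its centered third difference with step $1/16$ is therefore a nonzero multiple of
$$\psi(s)=\sum_k(-1)^k\beta(16(s-k)).$$
So $\psi$ is a $C^1$ profile, supported where $b'=0$. For any profile $p$ on $(0,\infty)$, the function
$$\frac{(b+\epsilon\psi)'\,p(b+\epsilon\psi)-b'\,p(b)}{\epsilon}=\psi'\,p(b+\epsilon\psi)$$
is a profile on $(1,\infty)$. Letting $\epsilon\to0$ gives the profile
$$\sum_{k\ge1}(-1)^kp(k)\,\beta'(16(s-k)).\tag{3.8}$$

Choose
$$p(s)=\frac{R\,w'(\omega\log(s+\pi))}{s+\pi},\qquad R,\omega>0.$$
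This is a multiple of the derivative of a substitution, hence a profile. Since $\pi$ is transcendental, the numbers $\log(k+\pi)$, $k\ge1$, are linearly independent over $\mathbb Q$. By Kronecker's theorem, the vectors $(p(1),\dots,p(M))$ are dense in $\mathbb R^M$ for every $M$.

Consequently, the coefficients in (3.8) can be arbitrary. Translating and passing to a limit removes the restriction to a half-line. Adding sixteen translates shows that $\sum_{j\in\mathbb Z}c_j\beta'(16s-j)$ is a profile for every sequence $(c_j)$.

Now $\beta'$ is the difference of two adjacent hat functions, and every sequence is the difference sequence of another. These sums therefore include all continuous piecewise linear functions with knots in $(\mathbb Z+\frac12)/16$. Rescaling and taking limits proves the proposition. ∎

**Corollary 3.7.** *The following maps are short:*

1. *$x\mapsto x+q(\ell\cdot x)v$, where $q$ is continuous and $\ell\cdot v=0$;*
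2. *$x\mapsto x+q(x_1)x_je_i$, where $q$ is continuous and $1,i,j$ are distinct;*
3. *$\widehat P(x,y)=(P(x),y/P'(x))$, where $P$ is $C^1$ on an open interval and $P'>0$.*

*Proof.* Part 1 follows by affine conjugation. For part 2, let $Q'=q$ and use
$$\frac{Q(x_1+\delta x_j)-Q(x_1)}{\delta}\longrightarrow q(x_1)x_j.$$
For part 3, put $Y=P(x)+\delta y$. Two shears and two linear maps give
$$(x,y)\mapsto(x,\delta y)\mapsto(x,Y)\mapsto(x-P^{-1}(Y),Y)\mapsto\Big(Y,\frac{P^{-1}(Y)-x}\delta\Big).$$
This converges to $\widehat P$ as $\delta\to0^+$. ∎

#### 3.3.2. Changing volume

We now also use the divergence condition. The aim is to obtain an arbitrarily large variation of the Jacobian determinant from a single flow.

**Lemma 3.8.** *Let $F:\mathbb R\to\mathbb R$ be locally Lipschitz. Let $\kappa:\mathbb R\to\mathbb R$ be locally bounded, Borel, and not almost everywhere constant. For every $\Lambda>0$, there are a sign, an affine function $l$, times $t_1,t_2>0$, and a solution of $\dot x=\pm F(x)+l(x)$ with $\dot x>0$ on $[0,t_1+t_2]$, such that*
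$$\Big|\int_0^{t_1}\kappa(x(t))\,dt-\int_{t_2}^{t_1+t_2}\kappa(x(t))\,dt\Big|>\Lambda.\tag{3.9}$$

*Proof.* If $F$ is affine, choose Lebesgue points $p<q$ of $\kappa$ with different values, and choose $t_1$ with $t_1|\kappa(p)-\kappa(q)|>\Lambda$. Then move from $p$ to $q$ at a sufficiently small constant speed.

Suppose $F$ is not affine. Call a point *regular* if it is a Lebesgue point of $\kappa$ and $F$ is differentiable there. Apply the area formula to $(a,x)\mapsto(a,F(x)-ax)$. It shows that, for almost every affine $l$, all zeros of $F-l$ are regular and simple. In particular, they form a locally finite set.

We claim that for some such $l$, two consecutive zeros have different values of $\kappa$. Otherwise, $\kappa$ is constant on the zero set for almost every $l$. The map from a pair $p\ne q$ to the chord of $F$ through these points is locally Lipschitz. At a regular pair, its derivative is invertible unless the chord is tangent at $p$ or $q$. By the area formula, almost every pair therefore has $\kappa(p)=\kappa(q)$ or a tangent chord.

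Let $l_p$ be the tangent line at $p$. The derivatives of $F$ and $l_p$ agree almost everywhere on $\{F=l_p\}$. Hence almost every pair satisfies
$$\kappa(p)=\kappa(q)\quad\text{or}\quad l_p=l_q.$$
Choose a superlevel set $E$ of $\kappa$ such that $E$ and its complement both have positive measure. Then $l_p=l_q$ almost everywhere on $E\times E^c$. By Fubini's theorem, $l_p$ is almost everywhere independent of $p$, so $F$ is affine. This contradiction proves the claim.

Let $p<q$ be the two consecutive zeros. Choose the sign so that $v=\pm(F-l)$ is positive between them, and choose $t_1$ as before. A solution of $\dot x=v(x)$ starting at $p+\epsilon$ stays in $[p+\epsilon,p+C\epsilon]$ for time $t_1$, with speed at least $\epsilon/C$. Thus
$$\int_0^{t_1}|\kappa(x(t))-\kappa(p)|\,dt\le\frac C\epsilon\int_p^{p+C\epsilon}|\kappa-\kappa(p)|\longrightarrow0.$$
The same argument applies to the time window that ends at $q-\epsilon$. This gives (3.9). ∎

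**Lemma 3.9.** *For every $\Lambda>0$, there is a positive continuous function $J$ on an open interval, with $\sup\log J-\inf\log J>\Lambda$, such that $(x,y)\mapsto(x,J(x)y)$ is short. The number of pieces is independent of $\Lambda$.*

*Proof.* **Step 1: choice of a trajectory.** Put $\kappa=\operatorname{div}f$ where $f$ is differentiable, and $\kappa=0$ elsewhere. Write points as $(x,z)\in\mathbb R\times\mathbb R^{d-1}$, and write $f=(f_1,f_\perp)$. After a rotation, $\kappa(\cdot,\zeta)$ is not almost everywhere constant for a set of $\zeta$ of positive measure.

Apply Lemma 3.8 on these lines, with $F=f_1(\cdot,\zeta)$. Its conclusion persists under small changes of $l$, $t_1$, $t_2$ and the initial point $x_0$, because its integrals have the form $\int(\kappa/v)\,dx$. We may thus take these data rational. One choice of data and sign then works for all $\zeta$ in a set $Z$ of positive measure. Replacing $f$ by $-f$ if necessary, we take the sign to be positive.

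Shrink $Z$ so that it lies in a ball $B$ on which all the solutions $x(t,\zeta)$ exist up to time $t_1+t_2$, with $\dot x\ge c_0>0$. For $\zeta\in B$, let $\gamma_K(t,\zeta)$ be the solution of
$$\dot x=f_1(x,z)+l(x),\qquad\dot z=-K\Gamma(z-\zeta)+f_\perp(x,z)-f_\perp(x_0,\zeta)\tag{3.10}$$
starting at $(x_0,\zeta)$, where $\Gamma=\operatorname{diag}(1,\dots,d-1)$. For each $K$ and $\zeta$, this field belongs to $\mathcal F_{\rm sep}(f)$.

Variation of constants gives
$$z(t,\zeta)-\zeta=\int_0^\infty e^{-K\Gamma s}h(t-s,\zeta)\,ds,\tag{3.11}$$
where $h=f_\perp(\gamma_K)-f_\perp(x_0,\zeta)$ for $t\ge0$ and $h=0$ for $t<0$. Temporarily cut off $f$ outside a large ball. Then $z-\zeta=O(1/K)$, and $\gamma_K$ converges uniformly to $\gamma_\infty=(x(t,\zeta),\zeta)$. The cutoff is therefore irrelevant for large $K$.

By (3.10), (3.11) and Grönwall's inequality, $\gamma_K$ is Lipschitz in $(t,\zeta)$, uniformly in $K$. Using (3.11) again, $z-\zeta$ has Lipschitz constant $O(1/K)$. Together with $\dot x\ge c_0/2$, this shows that the maps $\gamma_K$ are uniformly bi-Lipschitz.

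They consequently pull null sets back to null sets. Approximating $\kappa$ in $L^1_{\rm loc}$ by continuous functions also gives $\kappa\circ\gamma_K\to\kappa\circ\gamma_\infty$ in $L^1$. For every sufficiently large $K$, we can therefore choose $\zeta\in Z$ such that $\gamma=\gamma_K(\cdot,\zeta)$ satisfies both the hypothesis of Lemma 3.1 and inequality (3.9) for $\kappa\circ\gamma$. Let $g$ be the corresponding field (3.10).

**Step 2: linearization along the trajectory.** The curve $\gamma$ is the graph of a $C^1$ function $z=\varphi(x)$. Conjugate $\phi_g^{t_1}$ first by $(x,z)\mapsto(x,z+\varphi(x))$ and then by $(x,z)\mapsto(x,\delta z)$. By Lemma 3.1, the limit as $\delta\to0$ is a short map
$$(x,z)\mapsto(P(x),M(x)z),\qquad x=\gamma_1(s),\quad0<s<t_2,$$
where $\gamma_1$ is the first coordinate of $\gamma$. Here $P$ is $C^1$, $P'>0$, and $M$ is continuous. Moreover,
$$J(x):=P'(x)\det M(x)=\exp\int_s^{s+t_1}\operatorname{div}g(\gamma(t))\,dt.$$
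Since $\operatorname{div}g-\kappa$ is constant, the oscillation of $\log J$ exceeds $\Lambda$.

**Step 3: elimination of the matrix.** We show that all leading principal minors of $M$ are positive. Along $\gamma$,
$$\nabla g=-K\operatorname{diag}(0,1,\dots,d-1)+O(1).$$
On $k$-vectors, the diagonal term has dominant eigenvector $e=e_1\wedge\dots\wedge e_k$, with a gap of at least $K$. For large $K$, the variational equation thus preserves the cone
$$\{ae+\xi:\ a>0,\ \xi\perp e,\ |\xi|\le a\}.$$
This cone contains $\dot\gamma(s)\wedge e_2\wedge\dots\wedge e_k$, because $\dot z=O(1/K)$. The $e$-coefficient of its image is $\dot\gamma_1(s+t_1)$ times the leading minor of $M$ of order $k-1$. That minor is therefore positive.

Compose with $\widehat{P^{-1}}$. We obtain a short map $(x,M_1(x)z)$, where $M_1$ has positive leading minors and determinant $J$. Gaussian elimination with continuous multipliers makes $M_1$ diagonal. For $a>0$,
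$$\begin{pmatrix}a&0\\0&a^{-1}\end{pmatrix}=\begin{pmatrix}1&0\\-a^{-1}&1\end{pmatrix}\begin{pmatrix}1&a-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&a^{-1}-1\\0&1\end{pmatrix}.$$
So boundedly many elementary row operations turn $M_1$ into $\operatorname{diag}(J,1,\dots,1)$. Each is short by Corollary 3.7. When $d=2$, no row operation is needed. ∎

**Proposition 3.10.** *Every triangular map is short.*

*Proof.* **Step 1: maps of one variable.** Take $J$ from Lemma 3.9, and let $p'=J$. Composing $(x,J(x)y)$ with $\widehat p$ gives $(p(x),y)$. Hence $(x,p(y))$ is short as well. For any continuous $g$ with values in the domain of $J$,
$$\Big(x,\frac{p(g(x)+\delta y)-p(g(x))}\delta\Big)\longrightarrow\big(x,J(g(x))y\big),$$
so the limit is short. As before, $(P(x),y)$ is then short whenever $P'=cJ\circ g$ with $c>0$.

Now let $P$ be any increasing piecewise linear homeomorphism with finitely many pieces. Choose $\Lambda$ and $c$ so that the range of $cJ$ contains all its slopes. Take $g$ piecewise constant except on short transition intervals. Then $cJ\circ g$ approximates $P'$ in $L^1$. By taking limits, $(P(x),y)$ is short for every increasing homeomorphism $P$ of $\mathbb R$.

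Composing with $\widehat{P^{-1}}$ shows that $(x,m(x)y)$ is short for every positive continuous $m$. Write points of $\mathbb R^d$ as $(x',y)$. Conjugating a translation by these maps, and taking limits, gives the short shears
$$(x',y)\mapsto\Big(x',y+\prod_{i<d}m_i(x_i)\Big),\qquad m_i\ge0\text{ continuous}.\tag{3.12}$$

**Step 2: the general case.** Consider $(x',h(x',y))$ on $X\times[0,1]$, with $X$ compact. Affine changes reduce the problem to this case, and let us assume $2\le h\le L-2$ there for some $L\ge6$.

For $x'\in X$, define an increasing homeomorphism $P_{x'}$ of $\mathbb R$ as follows. It is the identity outside $(1,L-1)$, it satisfies
$$P_{x'}(h(x',y))=y+2\qquad(0\le y\le1),$$
and it is affine on the two remaining intervals. The one-parameter groups
$$H_{x'}^t(y)=P_{x'}^{-1}(P_{x'}(y)+2t)$$
are jointly continuous in $(x',t,y)$, and $H_{x'}^1=h(x',\cdot)$ on $[0,1]$.

Choose nonnegative continuous functions $\theta_0,\theta_1$ on $\mathbb R$ with sum $1$, each supported in a periodic family of disjoint short closed intervals. The functions
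$$t_\sigma(x')=\prod_{i<d}\theta_{\sigma_i}(x_i),\qquad\sigma\in\{0,1\}^{d-1},\tag{3.13}$$
form a partition of unity. Each is supported in a family of disjoint small cubes.

Fix $\sigma$. Positional notation gives a continuous function $\iota(x')=\sum_iq_i(x_i)$ that takes distinct constant integer values on the cubes meeting $X$. Choose $x'_k\in X$ in the cube where $\iota=k$. Define one homeomorphism $P$ of $\mathbb R$ by
$$P(kL+y)=kL+P_{x'_k}(y)\qquad(-1\le y\le L-1),$$
and by the identity elsewhere. The map
$$y\mapsto P^{-1}\big(P(y+L\iota(x'))+2t_\sigma(x')\big)-L\iota(x')\tag{3.14}$$
is short by Step 1 and Proposition 3.6. It is the identity wherever $t_\sigma=0$. Over the $k$th cube, it equals $H_{x'_k}^{t_\sigma(x')}$ as long as the argument and value of the latter lie in $[-1,L-1]$.

Compose the $2^{d-1}$ maps (3.14), and let the mesh tend to zero. By uniform continuity and the group law, the compositions converge uniformly on $X\times[0,1]$ to $H_{x'}^1$. The range condition holds for small mesh, since all limiting intermediate values lie in $[0,L-2]$. ∎

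*Proof of (c) and part 1 of Theorem 2.4.* Let $\Psi$ be strongly monotone, and put
$$\Psi^{(k)}(x)=(\Psi_1(x),\dots,\Psi_k(x),x_{k+1},\dots,x_d).$$
A continuous strongly monotone map of $\mathbb R^k$ is bijective. Hence $\Psi^{(k)}$ is bijective, and it is a homeomorphism by invariance of domain. The map $\Psi^{(k)}\circ(\Psi^{(k-1)})^{-1}$ changes only the $k$th coordinate, and the monotonicity inequality shows that it is increasing in that coordinate. Thus $\Psi$ is a product of $d$ triangular maps. Part 1 follows from Proposition 3.10.

For (c), normalize $\Phi(0)=0$ and $\nabla\Phi(0)=I$. The path $\Phi_t(x)=\Phi(tx)/t$, with $\Phi_0=\mathrm{id}$, is continuous in $C^1_{\rm loc}$, as is the path of inverses. For a fine partition of $[0,1]$, each $\Phi_{t_{i+1}}\circ\Phi_{t_i}^{-1}$ is $C^1$-close to the identity on a large ball containing all the sets $\Phi_t(\Omega)$. After a cutoff away from these sets, it has the form $\mathrm{id}+v_i$, with $v_i$ compactly supported and $\|\nabla v_i\|\le1/2$. Such maps are strongly monotone, so part 1 applies. ∎

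#### 3.3.3. A bound independent of the target

Mollifying the $v_i$ above shows that it suffices to treat smooth $\Phi\in\mathrm{Diff}_0(\mathbb R^d)$. Fix such a map.

A **word** will mean a composition of boundedly many triangular maps and orientation-preserving affine maps. Words are short, their inverses are words, and strongly monotone maps are words. We will show that conjugation by $\Phi$ turns compactly supported triangular maps into words.

**Lemma 3.11.** *For every compact $K$ there is an $\epsilon>0$ with the following property. If $T$ is triangular, is supported in $K$, and satisfies $\|T-\mathrm{id}\|_\infty\le\epsilon$, then $\Phi T\Phi^{-1}$ is a word.*

*Proof.* Write $T=\mathrm{id}+\tau e_i$, and let $V=\Phi_*e_i$. At each $a$ near $\Phi(K)$, choose a rotation $R_a$ with $R_ae_1=V(a)/|V(a)|$. The chart
$$\Theta_a(a+(t,z))=\phi_V^{t/|V(a)|}\big(a+R_a(0,z)\big)$$
sends segments parallel to $e_1$ into orbits of $V$. It fixes $a$, has derivative $R_a$ there, and has locally uniform $C^2$ bounds.

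For a sufficiently small common radius $r$, the image $\Theta_a(B(a,2r))$ contains $B(a,r)$. Moreover, on $B(a,2r)$ the chart agrees with a composition of boundedly many maps $\mathrm{id}+v$, with $v$ supported in $B(a,4r)$ and $\|\nabla v\|\le1/2$. To obtain these maps, separate the rotation from the nonlinear part, divide the rotation into boundedly many small rotations, and cut off each factor outside $B(a,3r)$.

Cover $\Phi(K)$ by balls $B(a,r)$ centered on a lattice of mesh $r/d$. Divide them into $m=m(d)$ classes such that the balls $B(a,4r)$ within each class are disjoint. Within one class, the factors just constructed can be applied simultaneously. The charts of class $j$ therefore extend to a single word $\Theta^{(j)}$. Let $U_j$ be the preimage under $\Phi$ of the union of the balls $B(a,r)$ of class $j$.

Put $\chi_0=0$ and
$$\chi_j(x)=\tfrac12\max_{k\le j}\operatorname{dist}(x,U_k^c),\qquad T_j=\mathrm{id}+\max\{-\chi_j,\min\{\tau,\chi_j\}\}\,e_i.$$
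Each $T_j$ is triangular, since its $i$th coordinate is the median of three strictly increasing functions of $x_i$. With $\epsilon=\min_K\chi_m$, we have $T_0=\mathrm{id}$ and $T_m=T$.

The triangular map $T'_j=T_{j-1}^{-1}T_j$ is the identity outside $U_j$. Hence $\Phi T'_j\Phi^{-1}$ moves points only along orbit segments contained in the balls of class $j$. Its conjugate $(\Theta^{(j)})^{-1}\Phi T'_j\Phi^{-1}\Theta^{(j)}$ is thus triangular. Since $T=T'_1\cdots T'_m$, the lemma follows. ∎

The next lemma is the only place where $d\ge4$ is needed. We use the following case of a theorem of Vaserstein [17]. *For each $m\ge3$ there is an integer $k(m)$ such that every continuous map from a compact interval to $\mathrm{SL}_m(\mathbb R)$ is a product of at most $k(m)$ matrices $I+q(t)E_{ij}$, with $i\ne j$ and $q$ continuous.*

**Lemma 3.12.** *Let $d\ge4$, and let $\Sigma$ be a finite union of disjoint compact segments. Then $\Phi$ agrees with a word on a neighborhood of $\Sigma$.*

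*Proof.* Let $E\subset\mathbb R$ be a finite union of disjoint compact intervals, and let $\gamma:E\to\mathbb R^d$ be a smooth embedding. Its secant and tangent directions form a null set in $S^{d-1}$. After a rotation, its projection $\gamma_\perp$ to the last $d-1$ coordinates is therefore an embedding.

Extend $\gamma_\perp$ smoothly to $\mathbb R$, and choose a smooth function $g$ with $g(\gamma_\perp(t))=\gamma_1(t)-t$ on $E$. The maps
$$(x,z)\mapsto(x,z+\gamma_\perp(x)),\qquad(x,z)\mapsto(x+g(z),z),$$
applied in this order, form a smooth word sending $te_1$ to $\gamma(t)$.

Apply this to a parametrization of $\Sigma$ and to its image under $\Phi$. The problem reduces to a smooth orientation-preserving diffeomorphism $\Psi$ that fixes $Ee_1$ pointwise. Write
$$\nabla\Psi(te_1)=\begin{pmatrix}1&m(t)^\top\\0&M(t)\end{pmatrix},\qquad\det M(t)>0.$$
Extend $m$ and $M$ smoothly to $\mathbb R$, constant outside a compact interval and with $\det M>0$.

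By Vaserstein's theorem, after factoring out $\operatorname{diag}(\det M,1,\dots,1)$, the map $(x,M(x)z)$ is a word. Let $\chi(z)$ be smooth, equal to $z$ near zero, and uniformly small. Then $(x+m(x)\cdot\chi(z),z)$ is triangular. The composition of these two maps is a smooth word $G$ with the same value and derivative as $\Psi$ along $Ee_1$.

Within distance $\rho$ of $Ee_1$, the map $G^{-1}\Psi-\mathrm{id}$ is $O(\rho^2)$ and has derivative $O(\rho)$. Cutting it off at a small distance $\rho$ gives a strongly monotone map that agrees with $G^{-1}\Psi$ near $Ee_1$. ∎

*Proof of part 2 of Theorem 2.4.* We first show that $\Phi T\Phi^{-1}$ is a word for every compactly supported triangular $T$. Suppose that $T$ changes the last coordinate and is supported in $[-R,R]^d$; the other coordinates are treated in the same way. Take $\epsilon$ from Lemma 3.11 for $K=[-R-2,R+2]^d$.

Use the partition of unity (3.13), with mesh much smaller than $\min(\epsilon,1)$, and let $s_j(x')$ be its partial sums. The maps $T_j=\mathrm{id}+s_j(T-\mathrm{id})$ are triangular, and $T$ is the product of the $2^{d-1}$ maps $T_{j-1}^{-1}T_j$. We may therefore assume that $T$ is supported in finitely many disjoint tubes $Q_k\times[-R,R]$, with all $Q_k$ in one family of cubes from (3.13).

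By Lemma 3.12, $\Phi$ agrees with a word $G$ on a neighborhood $U$ of the axes of these tubes. For each $i<d$, choose an increasing homeomorphism of $\mathbb R$ that contracts the projections of the $Q_k$ sufficiently close to their midpoints. It can be supported in $[-R-1,R+1]$ and have displacement at most $\epsilon$. Apply it to the $i$th coordinate, and cut off the displacement in the other variables. This gives triangular maps $C_1,\dots,C_{d-1}$ supported in $K$, whose product $C$ sends all the tubes into $U$.

By Lemma 3.11, $\Phi C\Phi^{-1}$ is a word. The word $CTC^{-1}$ is supported in $U$, so its conjugates by $\Phi$ and by $G$ coincide. Therefore
$$\Phi T\Phi^{-1}=(\Phi C\Phi^{-1})^{-1}\,(GCTC^{-1}G^{-1})\,(\Phi C\Phi^{-1})$$
is a word, as claimed.

Finally, for $0<\rho<1$, let $D_\rho$ be a product of $d$ compactly supported triangular maps that equals $x\mapsto\rho x$ on a fixed centered cube containing $\Omega$ in its interior. Then $\Phi D_\rho^{-1}\Phi^{-1}$ is a word. Uniformly for $x\in\Omega$,
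$$\Phi D_\rho^{-1}\Phi^{-1}\big(\Phi(0)+\rho\nabla\Phi(0)x\big)=\Phi\big(D_\rho^{-1}(\rho x+O(\rho^2))\big)=\Phi(x+O(\rho)).$$
Letting $\rho\to0$ shows that $\Phi$ is short. ∎

### 3.4. Proof of Theorem 2.5

Suppose $f$ is not projective. It suffices to approximate a function with constant values $y_k$ on the cubes $Q_k$ of a finite grid covering $\Omega$. We may assume that the second coordinates of the $y_k$ are distinct. Let $Q'_k$ be slightly smaller concentric closed cubes.

First apply $x\mapsto\epsilon x$, with $\epsilon$ small. Then apply three groups of shears, each acting as a translation on the image of every $Q'_k$.

1. Add $\sum_{i\ge2}q_i(x_i)$ to $x_1$, using positional notation to make the first-coordinate projections of the cubes disjoint.
2. For each $i\ge2$, add a function of $x_1$ to $x_i$, so that the $k$th center acquires the $i$th coordinate of $y_k$.
3. The second-coordinate projections are now disjoint. Add a function of $x_2$ to $x_1$, so that the $k$th center becomes $y_k$.

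The resulting map is short by Proposition 3.6, and is within $O(\epsilon)$ of $y_k$ on $Q'_k$. Interpolate the profiles linearly between the prescribed intervals, and extend them by constants. The map is then bounded on $\Omega$ independently of the gap width. Letting the gaps shrink and then letting $\epsilon\to0$ proves density.

If $f$ is projective, every flow composition is linear-fractional [4, proof of Lemma 3.5]. Suppose first components $a_k/b_k$, with $a_k,b_k$ affine, converge to $x_1^2$ in $L^p(\Omega)$. Normalize the coefficient vectors of the pairs $(a_k,b_k)$ and pass to a subsequence. We obtain affine functions $a,b$, not both zero, with $a=x_1^2b$ on a set of positive measure. This is impossible. ∎

### 3.5. Proof of Proposition 2.7

A flow of $\pm\mathrm{ReLU}$ is linear on each orthant. Along a segment, it multiplies the number of affine pieces by at most $d+1$. A composition of $n$ flows of $\mathcal F_{\rm ass}(\mathrm{ReLU})$ is therefore affine on a subsegment of $[0,1]e_1$ of length $\ell\ge(d+1)^{-n}$. On an interval of length $\ell$, the best affine approximation of $x^2$ has error $\ell^2/8$. This proves part 1.

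For part 2, the images of the $M$ points depend locally Lipschitz continuously on $n(d^2+d+1)$ parameters, ranging over an open set. If $n(d^2+d+1)<dM$, these images form a null set in $\mathbb R^{dM}$. ∎

## References

[1] A. Álvarez-López, A. Hadj Slimane, and E. Zuazua, *Interplay between depth and width for interpolation in neural ODEs*, Neural Networks, 180 (2024), 106640.

[2] D. Burago, S. Ivanov, and L. Polterovich, *Conjugation-invariant norms on groups of geometric origin*, Adv. Stud. Pure Math., 52 (2008), pp. 221–250.

[3] Y. Cai and Y. Duan, *Achieving universal approximation and universal interpolation via nonlinearity of control families*, arXiv:2510.03676, 2025.

[4] Y. Cai and X.-C. Tai, *Universal approximation by neural flows with separation structure*, arXiv:2612.39034, 2026.

[5] J. Cheng, Q. Li, T. Lin, and Z. Shen, *Interpolation, approximation, and controllability of deep neural networks*, SIAM J. Control Optim., 63 (2025), pp. 625–649.

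[6] J. Cheng, Q. Li, T. Lin, and Z. Shen, *Deep learning and the rate of approximation by flows*, arXiv:2603.15363, 2026.

[7] C. Cuchiero, M. Larsson, and J. Teichmann, *Deep neural networks, generic universal interpolation, and controlled ODEs*, SIAM J. Math. Data Sci., 2 (2020), pp. 901–919.

[8] Y. Duan and Y. Cai, *A minimal control family of dynamical systems for universal approximation*, IEEE Trans. Automat. Control, 2025; arXiv:2312.12903.

[9] K. Elamvazhuthi, *Quantitative flow approximation properties of narrow neural ODEs*, arXiv:2503.04068, 2025.

[10] B. Geshkovski and D. Ruiz-Balet, *Constructive conditional normalizing flows*, arXiv:2602.08606, 2026.

[11] A. N. Kolmogorov, *On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition*, Dokl. Akad. Nauk SSSR, 114 (1957), pp. 953–956.

[12] Q. Li, T. Lin, and Z. Shen, *Deep learning via dynamical systems: An approximation perspective*, J. Eur. Math. Soc., 25 (2023), pp. 1671–1709.

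[13] V. Maiorov and A. Pinkus, *Lower bounds for approximation by MLP neural networks*, Neurocomputing, 25 (1999), pp. 81–91.

[14] D. Ruiz-Balet and E. Zuazua, *Neural ODE control for classification, approximation, and transport*, SIAM Rev., 65 (2023), pp. 735–773.

[15] T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, and M. Sugiyama, *Coupling-based invertible neural networks are universal diffeomorphism approximators*, NeurIPS, 2020.

[16] D. Turaev, *Maps close to identity and universal maps in the Newhouse domain*, Comm. Math. Phys., 335 (2015), pp. 1235–1277.

[17] L. N. Vaserstein, *Reduction of a matrix depending on parameters to a diagonal form by addition operations*, Proc. Amer. Math. Soc., 103 (1988), pp. 741–746.

[18] D. Yarotsky, *Elementary superexpressive activations*, ICML, 2021.

[19] S. Zhang, Z. Shen, and H. Yang, *Deep network approximation: Achieving arbitrary accuracy with fixed number of neurons*, J. Mach. Learn. Res., 23 (2022), paper 276.
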